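# Approximation Guarantees for Contiguous Hypermutation in MOEA/D on Many-Objective Chain Problems and Adjacent MNK-Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Somatic contiguous hypermutation (CHM) is known to be effective in the MOEA/D framework on several benchmark problems, whose Pareto sets can be listed explicitly. In this paper, we prove a guarantee for an entire NP-hard class. A chain problem has $m$ objectives on $n$ bits, and each objective is a sum of arbitrary terms that depend on two adjacent bits and take values in $[0,w]$. We consider the standard Tchebycheff MOEA/D with weight resolution $H\ge n^4$ and full neighborhoods. With CHM, it approximates the whole Pareto front of every chain problem within additive error $O(mw\log n)$ in expected runtime $O(N\cdot n^2\log n)$, where $N=\binom{H+m-1}{m-1}$ is the number of subproblems. The runtime is polynomial for constant $m$ and $H=n^4$. With standard bit mutation, the same algorithm can retain an error of $wn^{1-\beta}$, for any constant $\beta>0$, during $2^{n^{\Omega(1)}}$ evaluations. We also prove that CHM with a constant flip probability $r\in(0,1)$ reaches error $O(\log n)$ in expected polynomial runtime on almost all adjacent MNK-landscapes without wrap-around, for any constant number of objectives and constant interaction range.

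## Introduction

Somatic contiguous hypermutation (CHM) comes from artificial immune systems. It selects a random interval of a bit string and flips each bit of the interval with probability $r$, whereas standard bit mutation (SBM) flips each bit of the string with probability $1/n$. One therefore expects CHM to help when neighboring bits interact. For single-objective optimization, Jansen and Zarges (2011) confirmed this on example functions.

Huang and Zhou (2020) brought the question to multi-objective optimization problems (MOPs). They placed CHM in the decomposition-based framework MOEA/D (Zhang and Li 2007) and proved an expected runtime of $O(N\cdot n^2\log n)$ on five benchmarks, where $N$ is the number of subproblems. They concluded that the combination is a promising way to solve MOPs. Corus, Oliveto, and Yazdani (2025) later analyzed faster CHM variants on benchmark problems. The proofs of Huang and Zhou rely on a special feature of their benchmarks: the whole Pareto front is one interval flip away from a solution that is easy to find. They leave open whether the method works without this feature.

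Other analyses of MOEA/D do not settle the matter. Li et al. (2016), Doerr, Krejca, and Weeks (2024), and Doerr et al. (2026) studied bi-objective benchmarks. Huang et al. (2021) bounded the time to solve the subproblems of two many-objective benchmarks. Tu, Zheng, and Doerr (2026) recently gave the first approximation guarantees for the standard MOEA/D, on one bi-objective benchmark. The closest result on a problem class is due to Do et al. (2023). They showed that an MOEA/D variant with instance-dependent weights obtains a factor-$m$ approximation for minimum weight base problems with $m$ linear objectives.

In this paper, we analyze the algorithm of Huang and Zhou on all *chain problems*, in which each objective is a sum of terms of size at most $w$ on pairs of adjacent bits. We use evenly distributed weights of resolution $H\ge n^4$, and every offspring is offered to every subproblem. The weights do not depend on the instance, and the reference point is learned during the run. The results are as follows.

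- With CHM and $r=1$, the algorithm approximates the Pareto front of every chain problem within additive error $O(mw\log n)$ in expected runtime $O(N\cdot n^2\log n)$ (Theorem 2). The hidden constants are absolute. Since objective values range up to $(n-1)w$, this is an $O(m\log n/n)$ fraction of the range. The guarantee also covers the convex hull of all objective vectors, where it is optimal up to the factor $\log n$ for $m=O(\sqrt n)$.
- With CHM and constant $r\in(0,1)$, it reaches error $O(\log n)$ in expected polynomial runtime on almost all adjacent MNK-landscapes without wrap-around, for constant $m$ and $K$ and $H=n^4$ (Theorem 3).
- With SBM and any polynomial $N$, there are chain problems on which the error stays above $wn^{1-\beta}$ for $2^{n^{\Omega(1)}}$ evaluations with high probability, for any constant $\beta>0$ (Theorem 4).

This generality has a price. Huang and Zhou cover their fronts exactly with $N=O(1)$, while we approximate and use $N=\Theta(n^{4(m-1)})$ for constant $m$. A runtime of $n^{\Omega(m)}$ is unavoidable on this class. Our constants are large and have not been optimized.

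The main difficulty is that selection can replace a solution by another with similar objective values and an unrelated bit pattern. Thus we cannot follow a fixed sequence of mutations towards a Pareto optimum. Instead, we use a potential that depends only on objective values. It is an integral over all weighted sums of the objectives, and it gives each solution a log-concave distribution of weight vectors. Unless the solution is already close to a given target, some interval flip makes progress on average over this distribution.

Several ingredients have earlier sources. Splitting the difference of two solutions into non-interacting parts underlies partition crossover (Tinós, Whitley, and Chicano 2015). Cutting long parts at the cost of a few terms is used for multi-budgeted matchings (Chekuri, Vondrák, and Zenklusen 2011). Exponential potentials are standard for packing and covering (Plotkin, Shmoys, and Tardos 1995), and the same kind of integral defines the entropic barrier (Bubeck and Eldan 2015). The time bounds use multiplicative drift arguments (Doerr, Johannsen, and Winzen 2012).

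## Preliminaries

### CHM Operators

We write $[a..b]$ for the integers from $a$ to $b$, and $t_+=\max\{t,0\}$. The bits of $x\in\{0,1\}^n$ are $x[0],\dots,x[n-1]$, and $|x|_1$ is the number of 1-bits. For a set $S$ of positions, $x^S$ is $x$ with the bits in $S$ flipped. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$-th unit vector.

**Definition 1** (CHM (Jansen and Zarges 2011))**.** *CHM1 draws $a,b\in[0..n-1]$ and selects the positions $[\min\{a,b\}..\max\{a,b\}]$. CHM2 draws $a\in[0..n-1]$ and $l\in[0..n]$ and selects the positions $a,\dots,a+l-1$ modulo $n$. All draws are uniform and independent. Both operators then flip each selected bit independently with probability $r$.*

Both operators select any given nonempty interval of $[0..n-1]$ with probability at least $\frac1{n(n+1)}$.

### Analyzed Algorithm

We maximize $F=(f_1,\dots,f_m):\{0,1\}^n\to\mathbb R^m$, where $m\ge2$. A solution $x$ *weakly dominates* $y$ if $F(x)\ge F(y)$, and *dominates* it if also $F(x)\neq F(y)$. The *Pareto front* (PF) consists of the objective vectors of the undominated solutions.

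A set $P$ of solutions approximates $V\subseteq\mathbb R^m$ *within error $\varepsilon$* if every $v\in V$ has some $x\in P$ with $F(x)\ge v-\varepsilon\mathbf 1$. Our upper bounds hold for the convex hull $\mathcal C$ of $F(\{0,1\}^n)$, which contains the PF.

Let $\Lambda=\{\lambda\in\mathbb R^m_{\ge0}:\sum_i\lambda_i=1\}$. The weight vectors $\lambda^1,\dots,\lambda^N$ are all points of $\Lambda$ whose entries are multiples of $1/H$, so $N=\binom{H+m-1}{m-1}$. Subproblem $k$ minimizes the Tchebycheff function
$$g(x|\lambda^k)=\max_i\lambda_i^k\,|z_i-f_i(x)|,$$
where $z$ is the current reference point. Algorithm 1 is the algorithm of Li et al. (2016) and Huang and Zhou (2020).

**Algorithm 1** MOEA/D with parameter $H$ and neighborhood size $T$

1. Draw $x_1,\dots,x_N$ independently and uniformly. Set $z_i=\max_kf_i(x_k)$ for all $i$, and $P=\emptyset$.
2. In each generation, perform steps 3–6 for $k=1,\dots,N$.
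3. Create an offspring $y$ by mutating $x_k$.
4. Set $z_i=\max\{z_i,f_i(y)\}$ for all $i$.
5. For each of the $T$ weight vectors $\lambda^j$ nearest to $\lambda^k$, set $x_j=y$ if $g(y|\lambda^j)\le g(x_j|\lambda^j)$.
6. If no member of $P$ dominates $y$, delete the members that $y$ weakly dominates and insert $y$.

Throughout the paper, $T=N$. We call $x_k$ the *incumbent* of subproblem $k$. The runtime is the number of evaluations of $F$, which is $N$ per generation.

Let $z_i^*=\max_xf_i(x)$. At all times, $F(x_k)\le z\le z^*$ for all $k$. Also, every past offspring is weakly dominated by a member of $P$.

### Analyzed Problems

**Definition 2.** *Let $1\le K<n$ and $w>0$. An MOP has* range $K$ *and* term size $w$ *if*
$$F(x)=\sum_{j=0}^{n-K-1}\varphi_j\big(x[j],\dots,x[j+K]\big),\qquad\varphi_j:\{0,1\}^{K+1}\to[0,w]^m.$$
*A* chain problem *is an MOP of range $1$.*

Up to additive constants, chain problems include all MOPs with linear objectives and all MOPs whose objectives are Ising chains with arbitrary couplings and fields. Already for $f_1=\sum_ja_jx[j]$ and $f_2=\sum_ja_j(1-x[j])$, the PF can have $2^n$ points, and testing membership in it is the NP-complete Subset Sum problem. If the tables $\varphi_j$ are given and $m$ is constant, dynamic programming with rounding approximates the PF in polynomial time (cf. Papadimitriou and Yannakakis 2000). Algorithm 1 sees only values of $F$.

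For a problem as in Definition 2, we fix
$$W=K(K+2)w,\qquad s=40000\,W,\qquad\varepsilon=(3\ln n+4)\,ms.\tag{1}$$
Objective values lie in $[0,(n-1)w]$, and flipping one bit changes each of them by at most $(K+1)w\le W$.

For $\mu\in\Lambda$ and $q\in\mathbb R^m$, define the *gap*
$$G_q(\mu)=\max_y\mu\cdot F(y)-\mu\cdot q,$$
and write $G_x$ for $G_{F(x)}$. Each $G_q$ is continuous and convex, and $0\le G_x\le nw$. The weights $\mu$ occur only in the analysis.

### Log-concave Distributions

Integrals over $\Lambda$ refer to the uniform probability measure. We call a distribution $\nu$ on $\Lambda$ *log-concave* if it is a point mass, or if its density is proportional to $e^{u/s}$ for a continuous concave function $u$. Its mean is denoted by $\bar\mu$.

We use one published fact about such distributions. If $\mu\sim\nu$ and $v\in\mathbb R^m$, then $Z=\mu\cdot v$ is constant or has a log-concave density, and
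$$(E|Z|^k)^{1/k}\le2k\,E|Z|\qquad\text{for all integers }k\ge1\tag{2}$$
(Lovász and Vempala 2007, Theorems 5.1 and 5.22). Part (b) of the next lemma is also known (see Bobkov and Madiman 2011), and we include its short proof.

**Lemma 1.** *Let $\nu$ be log-concave.*

*(a) If $Z=\mu\cdot v$ and $a=E_\nu|Z|\le s/12$, then*
$$E_\nu Z-72a^2/s\;\le\;-s\ln E_\nu e^{-Z/s}\;\le\;E_\nu Z.$$

*(b) If the density of $\nu$ is proportional to $e^{u/s}$, then $E_\nu u\ge\max u-ms$.*

*Proof.* (a) The upper bound is Jensen's inequality. By Eq. (2) and $k^k\le e^kk!$, we have $E_\nu|Z|^k\le k!\,(6a)^k$. Hence
$$E_\nu e^{-Z/s}\le1-\frac{E_\nu Z}s+\sum_{k\ge2}\Big(\frac{6a}s\Big)^k\le1-\frac{E_\nu Z}s+\frac{72a^2}{s^2}.$$
The lower bound follows from $\ln t\le t-1$.

(b) Let $\mu_0$ maximize $u$, and let $0<t<1$. The map $\mu\mapsto(1-t)\mu+t\mu_0$ sends $\Lambda$ into itself and multiplies volumes by $(1-t)^{m-1}$. By concavity,
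$$\int e^{u(\mu)/s}d\mu\ge(1-t)^{m-1}\int e^{((1-t)u(\mu)+tu(\mu_0))/s}d\mu.$$
Dividing by the left side and applying Jensen's inequality gives $1\ge(1-t)^{m-1}e^{t(u(\mu_0)-E_\nu u)/s}$. Take logarithms, divide by $t$, and let $t\to0$. □

## Analysis on Chain Problems

In this section, we isolate the property of the mutation operator that the algorithm needs and verify it for CHM on chain problems. We then show that it implies the approximation guarantee. The range $K$ is arbitrary unless stated otherwise, so that the next section can reuse the argument.

### Progress of One Mutation

Given a solution $x$ and a log-concave distribution $\nu$, put
$$M=E_\nu G_x(\mu),\qquad\gamma(x')=-s\ln E_\nu\,e^{-\mu\cdot(F(x')-F(x))/s}.$$
Thus $M$ is the average gap of $x$, and $\gamma(x')$ is a cautious average of the gain in moving from $x$ to $x'$. We call the pair $(x,\nu)$ *improvable* if $G_x(\bar\mu)\ge M/2$.

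**Definition 3.** *A mutation operator has* progress rate $p>0$ *on $F$ if its offspring $x'$ of any solution $x$ satisfies the following conditions.*

*(P1) With probability at least $np$, $x'$ differs from $x$ in exactly one bit.*

*(P2) If $(x,\nu)$ is improvable and $0\le d\le w/4$, then*
$$E\big[\min\{(\gamma(x')-d)_+,\,s\}\big]\ge p\,(M-4nd).$$

Given disjoint sets of positions, we call a term $\varphi_j$ *shared* if it reads positions from at least two of them. The next lemma cuts the difference between $x$ and an optimum into pieces. They are small enough for Lemma 1(a), and few enough that the cuts cost little.

**Lemma 2.** *Let $(x,\nu)$ be improvable, and let $y$ maximize $\bar\mu\cdot F$. Suppose that the positions where $x$ and $y$ differ are partitioned into sets $R_i$ with at most $M/(16(K+2)w)$ shared terms. Then each $R_i$ can be split into groups of consecutive elements so that the resulting sets $S_1,\dots,S_k$, where $k\le n$, satisfy*
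$$\gamma(x^{S_j})\le s\ \text{ for all }j,\qquad\sum_j\gamma(x^{S_j})\ge M/4.$$

*Proof.* Write $\Delta(S)=F(x^S)-F(x)$ and $a(S)=E_\nu|\mu\cdot\Delta(S)|$. Adding one position to $S$ changes $a(S)$ by at most $W$. Scan each $R_i$ from left to right, and close the current group $S$ as soon as $a(S)\ge32W$ or $R_i$ is exhausted. Every group has $a(S_j)\le33W$.

Put $A=\sum_ja(S_j)$. At most $A/(32W)$ groups are not the last one of their set $R_i$. A newly shared term must read the last position $t$ of such a group and also position $t+1$. For each $t$, at most $K$ terms do so. Let $D$ be $(K+2)w$ times the number of terms shared by the groups. Then
$$D\le M/16+A/32.\tag{3}$$

For any $J\subseteq[1..k]$,
$$\Big\|\Delta\Big(\bigcup_{j\in J}S_j\Big)-\sum_{j\in J}\Delta(S_j)\Big\|_\infty\le D.\tag{4}$$
Indeed, a term that is not shared contributes zero to this difference. A shared term meets at most $K+1$ groups, so it contributes at most $(K+2)w$.

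We use Eq. (4) twice. Taking $J=[1..k]$ gives
$$\sum_j\bar\mu\cdot\Delta(S_j)\ge G_x(\bar\mu)-D\ge M/2-D.\tag{5}$$
Next, fix $\mu$ and take $J=\{j:\mu\cdot\Delta(S_j)>0\}$. No solution exceeds $\mu\cdot F(x)$ by more than $G_x(\mu)$, so
$$\sum_j(\mu\cdot\Delta(S_j))_+\le G_x(\mu)+D.$$
Average this over $\nu$, and use $|t|=2t_+-t$ together with Eqs. (3) and (5). We obtain
$$A\le2(M+D)-(M/2-D)\le\tfrac{27}{16}M+\tfrac3{32}A.$$
Therefore $A\le2M$ and $D\le M/8$.

Finally, since $72\cdot33W/s\le1/16$, Lemma 1(a) gives
$$\bar\mu\cdot\Delta(S_j)-a(S_j)/16\le\gamma(x^{S_j})\le a(S_j)\le s.$$
Summing and using Eq. (5), we get $\sum_j\gamma(x^{S_j})\ge M/2-M/8-M/8=M/4$. □

**Lemma 3.** *On every chain problem, CHM1 and CHM2 with $r=1$ have progress rate $p=\frac1{4n(n+1)}$.*

*Proof.* Each nonempty interval is flipped with probability at least $4p$, which gives (P1).

For (P2), let $y$ maximize $\bar\mu\cdot F$, and let the sets $R_i$ be the maximal intervals on which $x$ and $y$ differ. Since $K=1$, no term is shared. The groups from Lemma 2 are distinct intervals. Hence the expectation in (P2) is at least
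$$4p\sum_j\big(\gamma(x^{S_j})-d\big)\ge p(M-4nd).\qquad\square$$

### The Reference Point and the Population

From here up to Theorem 1, the mutation operator has progress rate $p$, and $H\ge n^4$. We assume $n\ge12m$, since otherwise any single solution has error at most $nw\le\varepsilon$. Set
$$\delta=\frac{3mw}n\le\frac w4,\qquad\zeta=\frac w{2n^3},\qquad t_0=\Big\lceil\frac{24\ln n}p\Big\rceil.$$
We divide the run into three phases of $t_0$, $t_0+1$ and $t_0$ generations. The first phase makes the reference point accurate.

**Lemma 4.** *After the first phase, $\sum_i(z_i^*-z_i)\le\zeta$ with probability at least $1-n^{-2}$.*

*Proof.* The subproblem with weight $e_i$ compares solutions by $f_i$. So the gap $z_i^*-f_i(x)$ of its incumbent $x$ never increases.

Let $\nu$ be the point mass at $e_i$. Then $(x,\nu)$ is improvable, $M$ equals this gap, and $\gamma(x')=f_i(x')-f_i(x)$. By (P2) with $d=0$, each generation multiplies the expected gap by at most $1-p$. Since $z_i\ge f_i(x)$, after the phase we have
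$$E\sum_i(z_i^*-z_i)\le mnw\,e^{-pt_0}\le mw\,n^{-23}.$$
Markov's inequality completes the proof. □

We now condition on the event of Lemma 4, and call an offspring *late* if it is created after the first phase. The population keeps the quality of every late offspring up to a loss of $\delta$. This loss does not accumulate over successive replacements.

**Lemma 5.** *For every late offspring $y$, there is a subproblem whose incumbent $x$ satisfies $F(x)\ge F(y)-\delta\mathbf 1$ at all times after $y$ has been processed.*

*Proof.* Let $b_i=z_i^*-f_i(y)+mw/n$, so that $mw/n\le b_i\le nw$. Put $c=(\sum_i1/b_i)^{-1}\ge w/n$ and $\theta=n^{-2}$. The vector with entries $c/b_i$ lies in $\Lambda$, and each entry is at least $\theta$. Round the entries up or down to multiples of $1/H\le\theta^2$, preserving their sum. This gives a weight vector $\lambda$ of the algorithm with
$$(1-\theta)c\le\lambda_ib_i\le(1+\theta)c\qquad\text{for all }i.$$

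Just after $y$ is processed, the incumbent of this subproblem has $g$-value at most $g(y|\lambda)\le(1+\theta)c$. Replacements do not increase this value. All later changes of $z$ together increase it by at most $\zeta$. Thus every later incumbent $x$ satisfies
$$\lambda_i(z_i^*-f_i(x))\le(1+\theta)c+2\zeta\le(1+2\theta)c.$$
Since $\theta\le1/4$ and $m\ge2$,
$$z_i^*-f_i(x)\le\frac{1+2\theta}{1-\theta}\,b_i\le(1+4\theta)b_i\le b_i+\frac{4w}n\le z_i^*-f_i(y)+\delta.\qquad\square$$

### Approximating the Pareto Front

We first reduce $\mathcal C$ to finitely many points. Given $v\in\mathcal C$, round its entries down to multiples of $w$ to obtain $v'$. Then $0\le G_{v'}\le nw$. We call $q=v'+(\min_\Lambda G_{v'})\mathbf 1$ a *target*. There are at most $n^m$ targets, and each satisfies
$$\min_\Lambda G_q=0,\qquad\max_\Lambda G_q\le nw.\tag{6}$$
We say that $q$ is *reached* once an offspring $x'$ with $F(x')\ge q-(\varepsilon-w)\mathbf 1$ has been created. Since $v\le q+w\mathbf 1$, the set $P$ approximates $\mathcal C$ within error $\varepsilon$ once all targets are reached.

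Fix a target $q$. For a solution $x$ and $0<\eta\le1$, define
$$u(\mu)=\mu\cdot(q-F(x))-\eta\,G_q(\mu),\qquad\Psi_\eta(x)=s\ln\int e^{u(\mu)/s}d\mu.$$
The function $u$ is concave. From now on, $\nu$ is the distribution with density proportional to $e^{u/s}$, and $M$ and $\gamma$ refer to this pair $(x,\nu)$.

The potential $\Psi_\eta$ is a smoothed maximum of the weighted shortfall of $x$ from $q$. For $\eta=1$, it concentrates on weights for which $q$ is nearly optimal. For $\eta=1/n$, the penalty $\eta G_q$ is at most $w$, so all weights count. The second phase makes $\Psi_1$ small, and the third passes from $\eta=1$ to $\eta=1/n$.

**Lemma 6.** *The following statements hold.*

*(a) $\Psi_\eta(x')=\Psi_\eta(x)-\gamma(x')$. In particular, $F(x')\ge F(x)-c\mathbf 1$ implies $\Psi_\eta(x')\le\Psi_\eta(x)+c$.*

*(b) $\max u\ge0$, and $\max u-ms\ln n\le\Psi_\eta(x)\le M\le nw$.*

*(c) If $M\ge2ms/\eta$, then $(x,\nu)$ is improvable.*

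*(d) If $E_\nu G_q\ge2ms/\eta$, then $M\ge2ms/\eta$.*

*Proof.* Part (a) follows by dividing the integrals for $x'$ and $x$. For the other parts, we use the identity
$$u=G_x-(1+\eta)G_q.\tag{7}$$

(b) At a zero of $G_q$, which exists by Eq. (6), we have $u=G_x\ge0$. Jensen's inequality gives $e^{-\Psi_\eta(x)/s}=E_\nu e^{-u/s}\ge e^{-E_\nu u/s}$. Hence $\Psi_\eta(x)\le E_\nu u\le M\le nw$.

By Eq. (7), $u$ takes values in $[-2nw,nw]$. Let $\mu_0$ maximize $u$. By concavity, $u\ge\max u-3w$ on $(1-\frac1n)\mu_0+\frac1n\Lambda$, a set of measure $n^{-(m-1)}$. Therefore
$$\Psi_\eta(x)\ge\max u-3w-(m-1)s\ln n\ge\max u-ms\ln n.$$

(c) The function $u+\eta G_x$ is linear in $\mu$. By Lemma 1(b),
$$M-G_x(\bar\mu)=\frac{u(\bar\mu)-E_\nu u}\eta\le\frac{ms}\eta\le\frac M2.$$

(d) Lemma 1(b) and $\max u\ge0$ give $E_\nu u\ge-ms$. By Eq. (7),
$$M=E_\nu u+(1+\eta)E_\nu G_q\ge-ms+2ms/\eta+2ms\ge2ms/\eta.\qquad\square$$

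**Lemma 7.** *With probability at least $1-n^{-5m}$, a late offspring $y$ with $\Psi_1(y)\le3ms$ exists after the second phase.*

*Proof.* Let $X_t$ be the smallest value of $\Psi_1$ among the late offspring at the end of generation $t$. It is defined after the first generation of the phase, never increases, and is at most $nw$.

Suppose $X_t>3ms$. Apply Lemma 5 to an offspring attaining $X_t$, and condition on the run up to the turn of the resulting subproblem in generation $t+1$. Let $x$ be its incumbent and $x'$ the new offspring. By Lemma 6(a), $\Psi_1(x)\le X_t+\delta$. Put
$$\xi=\min\{(X_t-\Psi_1(x'))_+,\,s\},$$
so that $X_{t+1}\le X_t-\xi$. We show that $E\xi\ge pX_t/2$.

If $\Psi_1(x)\le X_t-s$, every one-bit flip gives $\xi\ge s-W\ge w$. By (P1), $E\xi\ge pnw\ge pX_t$.

Otherwise, Lemma 6(b) gives $M>X_t-s\ge2ms$, so $(x,\nu)$ is improvable by Lemma 6(c). Since $X_t-\Psi_1(x')\ge\gamma(x')-\delta$, (P2) with $d=\delta$ yields
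$$E\xi\ge p(X_t-s-12mw)\ge pX_t/2.$$

Let $Y_t=X_t^m$ if $X_t>3ms$, and $Y_t=0$ otherwise. When $X_t>3ms$ we have $m\xi/X_t\le1$, and so
$$(X_t-\xi)^m\le X_t^me^{-m\xi/X_t}\le X_t^m\Big(1-\frac{m\xi}{2X_t}\Big).$$
Hence each generation multiplies the expectation of $Y_t$ by at most $1-mp/4$. Initially $Y_t\le(nw)^m$, and every nonzero value is at least $w^m$. By Markov's inequality, $Y_t\ne0$ at the end of the phase with probability at most $n^me^{-mpt_0/4}\le n^{-5m}$. □

For the third phase, we let each solution choose its own parameter $\eta$. Define
$$\Phi(x)=\min_{1/n\le\eta\le1}\big(\Psi_\eta(x)+2ms\ln\eta\big).$$
Then $-3ms\ln n\le\Phi(x)\le\Psi_1(x)$, where the lower bound comes from Lemma 6(b). By Lemma 6(a), $F(x')\ge F(x)-c\mathbf 1$ implies $\Phi(x')\le\Phi(x)+c$.

**Lemma 8.** *Let $\eta$ attain the minimum in $\Phi(x)$.*

*(a) If $\eta=1/n$, then $F(x)\ge q-(\Phi(x)+3ms\ln n+w)\mathbf 1$.*

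*(b) If $\eta>1/n$, then $(x,\nu)$ is improvable, $M\ge2ms$, and $\Phi(x')\le\Phi(x)-\gamma(x')$ for all $x'$.*

*Proof.* (a) By Eq. (6) and Lemma 6(b), for every $i$,
$$q_i-f_i(x)\le u(e_i)+w\le\Psi_{1/n}(x)+ms\ln n+w=\Phi(x)+3ms\ln n+w.$$

(b) The minimized function is differentiable in $\eta$, with derivative $2ms/\eta-E_\nu G_q$. At a minimizer other than the left endpoint, this derivative is at most zero. Lemma 6(d) now gives $M\ge2ms/\eta\ge2ms$, and Lemma 6(c) shows that $(x,\nu)$ is improvable. Using the same $\eta$ for $x'$ and applying Lemma 6(a) gives the last claim. □

**Lemma 9.** *Given the event of Lemma 7, the target $q$ is reached by the end of the third phase with probability at least $1-n^{-6m}$.*

*Proof.* Now let $X_t$ be the smallest value of $\Phi$ among the late offspring. Throughout the phase, $X_t\le3ms$. Let $Y_t=0$ if $q$ has been reached, and $Y_t=e^{X_t/s}$ otherwise.

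Suppose $Y_t\ne0$. As in Lemma 7, generation $t+1$ mutates an incumbent $x$ with $\Phi(x)\le X_t+\delta$, and we condition on the run up to that moment.

In case (a) of Lemma 8, every one-bit flip of $x$ reaches $q$, because
$$3ms+\delta+3ms\ln n+w+W\le\varepsilon-w.$$
By (P1), $EY_{t+1}\le(1-np)Y_t$.

In case (b), let $\xi=\min\{(X_t-\Phi(x'))_+,s\}$ for the offspring $x'$ of $x$. Since $X_t-\Phi(x')\ge\gamma(x')-\delta$, (P2) gives $E\xi\ge p(2ms-12mw)\ge pms$. Using $e^{-\xi/s}\le1-\xi/(2s)$, we get $EY_{t+1}\le(1-mp/2)Y_t$.

The latter bound therefore holds in both cases. Initially $Y_t\le e^{3m}\le n^{3m}$, and every nonzero value is at least $n^{-3m}$. By Markov's inequality, the failure probability is at most $n^{6m}e^{-mpt_0/2}\le n^{-6m}$. □

Combining the three phases gives the general guarantee.

**Theorem 1.** *Let $F$ have range $K$ and term size $w$, and let the mutation operator have progress rate $p$ on $F$. If $H\ge n^4$ and $T=N$, then Algorithm 1 approximates $\mathcal C$ within the error $\varepsilon$ of Eq. (1) after $O(p^{-1}\log n)$ generations. The time bound holds in expectation and with probability at least $1-1/n$.*

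*Proof.* Apply Lemma 4, and then Lemmas 7 and 9 with a union bound over at most $n^m$ targets. All targets are reached within $3t_0+1$ generations, except with probability $n^{-2}+n^{-4m}+n^{-5m}\le1/n$.

The only property of the starting state that we used is $F(x_k)\le z\le z^*$ for all $k$. This always holds, so the argument can be repeated after a failure. The expected number of attempts is at most two. □

By Lemma 3 and Theorem 1, we obtain the main result.

**Theorem 2.** *Consider any chain problem with $m\ge2$ objectives and term size $w$. If $H\ge n^4$ and $T=N$, then Algorithm 1 with CHM1 or CHM2 and $r=1$ approximates $\mathcal C$, and hence the whole PF, within error $O(mw\log n)$ in expected runtime $O(N\cdot n^2\log n)$. Both hidden constants are absolute.*

For constant $m$ and $H=n^4$, the runtime is $O(n^{4m-2}\log n)$, whatever the real table entries are. If all entries lie in $[cw,w]$ for a constant $c>0$, the error bound gives an approximation ratio of $1-O(m\log n/n)$ in all objectives simultaneously.

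The proof also gives a statement that does not mention MOEA/D. It concerns the sets at which Pareto local search terminates (cf. Paquete, Schiavinotto, and Stützle 2007).

**Corollary 1.** *Let $P$ be a nonempty set of solutions of a chain problem. Suppose that every interval flip of a member of $P$ is weakly dominated by a member of $P$. Then $P$ approximates $\mathcal C$ within error $O(mw\log n)$.*

*Proof.* Fix a target. As in the proof of Lemma 3, every improvable pair with $M>0$ admits an interval flip with $\gamma>0$. Hence, by Lemma 6, a minimizer of $\Psi_1$ over $P$ has $\Psi_1<2ms$. A minimizer of $\Phi$ over $P$ therefore has $\Phi<2ms$. It cannot be in case (b) of Lemma 8, since a member of $P$ would then have smaller $\Phi$. Case (a) gives the claim. □

## Analysis on MNK-Landscapes

In this section, we turn to longer interactions. MNK-landscapes are a standard model of rugged MOPs (Aguirre and Tanaka 2007). We use adjacent interactions without wrap-around, and we omit the customary division by the number of terms.

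**Definition 4.** *An* adjacent MNK-landscape *is a problem of range $K$ and term size $1$ in which all coordinates of all table entries are independent and uniform on $[0,1]$.*

**Lemma 10.** *Fix $m\ge2$, $K\ge1$ and $r\in(0,1)$. With probability $1-O(1/n)$ over the landscape, CHM1 and CHM2 have progress rate $n^{-O(1)}$.*

*Proof.* Call $j\in[K..n-2K-1]$ an *anchor* if $\varphi_j(0^{K+1})\ge\frac34\mathbf 1$ and all other entries of $\varphi_{j-K},\dots,\varphi_{j+K}$ are at most $\frac1{8K+4}\mathbf 1$. Two anchors are more than $K$ positions apart, so their *windows* $[j..j+K]$ are disjoint.

A solution *violates* an anchor if it has a 1-bit in the window. Setting that window to zero changes only the $2K+1$ terms above, and it increases every objective by at least $\frac34-\frac14=\frac12$.

Each admissible $j$ is an anchor with a positive probability that depends only on $m$ and $K$. These events are independent for positions spaced $2K+1$ apart. By a union bound, there is an $\ell=O(\log n)$ with $\ell>K$ such that, with probability $1-O(1/n)$, every interval of $\ell$ positions contains an anchor. Fix such a landscape.

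For any nonempty set $S$ inside an interval of length at most $\ell$, both operators flip exactly $S$ with probability at least
$$p_0=\frac{\min\{r,1-r\}^\ell}{n(n+1)}=n^{-O(1)}.$$
We claim that $p=p_0/(64W)$ is a progress rate. Condition (P1) is immediate. For (P2), let $(x,\nu)$ be improvable, let $0\le d\le1/4$, and let $b$ be the number of anchors that $x$ violates.

Suppose first that $b>M/(16W)$. Repairing one violated anchor gives an offspring with $\gamma\ge1/2$, and these $b$ offspring are distinct. The expectation in (P2) is at least $p_0b/4\ge pM$.

Now suppose that $b\le M/(16W)$. Let $y$ maximize $\bar\mu\cdot F$. It violates no anchor, since a repair would improve it. Cut $[0..n-1]$ immediately before every anchor, which gives segments of length at most $\ell$. Let $R_i$ consist of the positions of segment $i$ at which $x$ and $y$ differ.

A shared term reads positions $j-1$ and $j$ for some anchor $j$, together with a differing position in the window of $j$. That anchor is violated by $x$. So at most $Kb\le M/(16(K+2))$ terms are shared, and Lemma 2 applies. Each resulting group lies in one segment. Hence the expectation in (P2) is at least $p_0(M/4-nd)_+\ge p(M-4nd)$. □

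By Lemma 10 and Theorem 1, we have the following result.

**Theorem 3.** *Fix $m\ge2$, $K\ge1$ and $r\in(0,1)$, and let $H=n^4$ and $T=N$. With probability $1-O(1/n)$ over the adjacent MNK-landscape of Definition 4, Algorithm 1 with CHM1 or CHM2 approximates the whole PF within error $O(\log n)$ in expected polynomial runtime. The degree of the polynomial depends on $m$, $K$ and $r$.*

With the usual normalization of the objectives to $[0,1]$, the error is $O(\log n/n)$.

## Lower Bounds

### Standard Bit Mutation

We now show that Theorem 2 fails for SBM, even if the objectives do not conflict.

**Definition 5.** *Fix an integer $\alpha\ge3$, and let $n=L^\alpha$ for an integer $L\ge2$. Divide the string into $B=n/L$ consecutive blocks of length $L$. Let $U(x)$ be twice the number of adjacent pairs $01$ inside blocks, minus the number of blocks that end in $1$. Define*
$$\mathrm{cost}(x)=|x|_1+2L\,U(x).$$
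*Each objective equals $5L(n-1)-\mathrm{cost}(x)$.*

The cost is a sum of $n-1$ terms on adjacent pairs, each with values in $[1-2L,4L+1]$. So this is a chain problem with $w=8L$. A block $1^L$ costs $-L$, a block $0^L$ costs $0$, and every other block has positive cost. The optimum is $1^n$.

Call $x$ *settled* if each of its blocks is constant. The error of a settled solution equals its number of 0-bits.

**Theorem 4.** *Let $N$ be polynomially bounded in $n$, and let $T=N$. On the problem of Definition 5, with probability $1-o(1)$, the set $P$ of Algorithm 1 with SBM has error at least $\frac14wn^{1-2/\alpha}$ with respect to the PF throughout the first $n^{L-2}$ evaluations.*

*Proof.* Let $n$ be large, and let $k$ be the least integer with $k!\ge Nn^5$. Then $k=o(\log n)$. SBM flips more than $k$ bits with probability at most $1/k!$. With probability $1-o(1)$, this happens in none of the first $Nn^4$ mutations. We use two observations.

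(i) Flipping a 1-bit that has a neighboring 0-bit in its block does not increase $U$, so it strictly decreases the cost.

(ii) Let $V(x)=|x|_1+(k+1)U(x)$, which takes $O(kn)$ integer values. If two strings differ in at most $k$ bits, then the cost and $V$ order them in the same way, namely lexicographically by $(U,|\cdot|_1)$.

*The population collapses to one solution.* Every subproblem compares solutions by cost, and every incumbent is at least as good as every earlier offspring. Let $c_0$ be the least initial cost, and let $y$ be the first offspring of cost at most $c_0$. Until $y$ appears, a best initial solution is copied with probability at least $1/4$ per generation. So $y$ appears within $n$ generations with probability $1-o(1)$, and it then replaces all incumbents.

By the bounded differences inequality and $B\ge n^{2/3}$, with probability $1-o(1)$ every initial solution $x$ has $|x|_1=n/2\pm O(B)$ and $U(x)=n/2\pm O(B)$. Consider the line of descent $x^{(0)},x^{(1)},\dots,y$, where $x^{(0)}$ is an initial solution. From $x^{(1)}$ on, the cost does not increase along this line. By (ii),
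$$V(y)\le V(x^{(0)})+O(k^2),\qquad U(y)\le n/2+O(B).$$
The parent of $y$ has cost at least $c_0$. Hence $\mathrm{cost}(y)\ge c_0-O(kL)$, which gives $U(y)\ge n/2-O(B)$. Consequently,
$$|y|_1=V(y)-(k+1)U(y)\le n/2+O(kB)=n/2+o(n).$$
The number of maximal runs of 0-bits inside blocks is at most $(U(y)+B)/2+B=n/4+o(n)$. So $y$ contains at least $n/9$ disjoint adjacent pairs $00$ inside blocks. Mark these pairs.

*Many marked pairs survive.* From now on, the algorithm has one current solution. A marked pair is *intact* as long as it has remained $00$. Let $Z$ be the number of intact pairs. Stop the process when the solution is settled, when $Z<n/L$, or just before a mutation of more than $k$ bits.

In a given step, let $\pi$ be the probability that the mutation flips at most $k$ bits and strictly decreases the cost. Before stopping, (i) gives $\pi\ge1/(en)$. By (ii), there are only $O(kn)$ strict improvements, so the sum of $\pi$ over all steps has expectation $O(kn)$. In particular, the expected number of steps is $O(kn^2)$. With probability $1-o(1)$, the process therefore stops for one of the first two reasons.

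Fix an intact pair. Suppose that an accepted mutation of at most $k$ bits flips exactly one bit of the pair. By (i), omitting that flip gives a strictly improving mutation. This map is at most two-to-one, and it multiplies the probability of the mutation by $n-1$. Both bits of the pair are flipped with probability $n^{-2}\le e\pi/n$. Thus the pair is destroyed with probability at most
$$\frac{2\pi}{n-1}+\frac{e\pi}n\le\frac{5\pi}n.$$
A step destroys at most $k\le Z/2$ pairs, and $-\ln(1-t)\le2t$ for $0\le t\le1/2$. So the expected decrease of $\ln Z$ in a step is at most $10\pi/n$. Its expected total decrease is $O(k)=o(\log n)$.

Reaching $Z<n/L$ requires a decrease of at least $\ln(L/9)=\Omega(\log n)$. By Markov's inequality, this has probability $o(1)$. Hence, with probability $1-o(1)$, the algorithm reaches a settled solution with at least $2n/L$ 0-bits.

*The algorithm stagnates.* A settled solution can be replaced by a different one only if some block changes from $0^L$ to $1^L$. Within $n^{L-2}$ evaluations, this has probability at most $n^{L-2}Bn^{-L}=o(1)$. The current solution is at least as good as every member of $P$, so the error stays at least $2n/L=\frac14wn^{1-2/\alpha}$. □

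### Limits of Theorem 2

Three examples show which parts of Theorem 2 cannot be improved much.

**The error on $\mathcal C$.** Let $m=2k+1$, and divide the string into $k$ blocks of length $L=n/k\ge2k$. For each block, let one objective count its 1-bits and another its 0-bits. Let the last objective count the equal adjacent pairs inside blocks. This is a chain problem with $w=2$, and $\mathcal C$ contains
$$\tfrac12\big(F(0^n)+F(1^n)\big)=(L/2,\dots,L/2,\,n-k).$$
A solution with a constant block falls short of this vector by $L/2\ge k$ in some objective. Any other solution falls short by at least $k$ in the last objective. So every set of solutions has error $\Omega(mw)$ on $\mathcal C$. Duplicating an objective covers even $m$.

**The exponent of the runtime.** Drop the last objective of this example, so that $m=2k$. All $(L+1)^k$ objective vectors then lie on the PF. One solution approximates at most $(2\varepsilon+1)^k$ of them within error $\varepsilon$. For constant $m$, any algorithm with error $O(\log n)$ must therefore output $\Omega((n/\log n)^{m/2})$ solutions.

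**The range of the interactions.** Let $n\ge4$ be even, and let every objective be
$$4\sum_{j\text{ odd}}(1-x[j])+\sum_{j\text{ even}}x[j]+2\,\big|\{j\text{ even}:j\le n-3,\ x[j]=x[j+2]\}\big|.$$
This problem has range $2$ and $w=O(1)$, and its optimum exceeds the value of $0^n$ by $n/2$. Flipping an interval of $0^n$ with $a\ge1$ odd positions, with or without wrap-around, changes the value by at most $-4a+(a+1)<0$. Flipping a single even position also decreases it.

With positive probability, all initial solutions are $0^n$. With $r=1$, the error then stays at least $n/2$ forever. So the expected runtime bound of Theorem 2 does not extend to all problems of range $2$.

## Conclusions

This paper shows that the benefit of CHM in MOEA/D extends from individual benchmarks to the class of all chain problems. With $H\ge n^4$ and full neighborhoods, the Tchebycheff MOEA/D approximates the whole PF within error $O(mw\log n)$ in $O(n^2\log n)$ expected generations, for any number of objectives. With SBM, its error can stay close to linear for a stretched-exponential time. With a constant flip probability below one, CHM also gives logarithmic error in expected polynomial time on almost all adjacent MNK-landscapes without wrap-around, for constant $m$ and $K$. It remains open whether the factor $\log n$ in the error is necessary, and how far the population and neighborhood sizes can be reduced.
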